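# A Short Proof of the Duality Theorem for Optimal Consumption and Investment with Welfare Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the duality theorem of Jeon and Kwak for an infinitely lived agent, in a Black–Scholes market with constant wage, whose continuation utility must never fall below a fixed level. We keep their hypotheses: a strictly increasing, strictly concave $C^1$ utility function whose derivative vanishes at infinity, the integrability condition of the unconstrained problem, and a welfare level strictly inside the range of lifetime utility. At an independent exponential time, the running maximum of the dual state is independent of the ratio of the state to that maximum. This classical fact makes the feasibility of a barrier policy, and its complementary slackness, consequences of the monotonicity of one scalar function. One equality in weak duality then solves the primal problem and the dual singular control problem together. We recover the explicit dual value function and the optimal strategies without solving a Hamilton–Jacobi–Bellman equation or an optimal stopping problem.

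**Keywords:** consumption and investment, welfare constraints, general utility, duality, complementary slackness, Wiener–Hopf factorization

## 1 Introduction

This paper revisits the consumption and investment problem of Jeon and Kwak (2022), in which an agent's continuation utility is required to stay at or above a constant $P$. The horizon is infinite, the market coefficients and the wage are constant, and the utility function and $P$ are restricted only by Assumptions 1–3 below. Their main theorem (their Theorem 2) concerns initial wealth at or above an explicit level $\bar x$. It identifies the value function with the conjugate of the value $J$ of a singular control problem, and it expresses optimal consumption, investment and wealth through $J$ and a reflected process. It rests on their Theorem 1, which computes $J$.

The difficulty is that no growth condition is imposed on the conjugate utility, so the usual verification argument is unavailable. Jeon and Kwak solve a free boundary problem and check the two inequalities of the Hamilton–Jacobi–Bellman (HJB) equation. They then verify an optimal stopping problem and identify the HJB solution with an integral of stopping values. Finally, they differentiate the dual value in both state variables to find the cost and the welfare of the candidate policy.

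We prove both theorems under the same assumptions by starting from the cost and the welfare. Consider the policy that reflects the dual state at a barrier $\bar\nu$. Its welfare from the initial state $y$ is
$$w(y)=\beta^{-1}\,\mathbb E\big[g(yM\wedge\bar\nu)\big],$$
where $\beta$ is the discount rate, $M\ge1$ is a Pareto random variable and $g$ is a decreasing function. Choose $\bar\nu$ so that $g(\bar\nu)=\beta P$. Then $w\ge P$, so the policy meets the welfare constraint. Also $w(\bar\nu)=P$, so the constraint binds whenever its multiplier increases. Weak duality therefore holds with equality, and the dual problem needs no separate verification.

The same representation gives the integrability estimates and the smoothness and convexity of $J$. We need no HJB inequalities, optimal stopping, transversality conditions or martingale representation. Nor do we use the results of Knudsen et al. (1998) and Merhi and Zervos (2007) on which the original proof draws. Our only outside inputs are textbook facts about Brownian motion, martingales and integration.

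The ingredients have precedents. The dual problem, the weak duality inequality and the form of the optimal policy are those of Jeon and Kwak (2022). Nondecreasing multipliers for dynamic constraints appear in He and Pagès (1993) and, for constraints on continuation utility, in Miao and Zhang (2015). Grochulski and Zhang (2011) build optimal contracts under limited commitment from a running maximum. Slicing a monotone control by its level-crossing times goes back to Karatzas and Shreve (1984), and Jeon and Kwak use it too.

In method, the closest work is Bank and Riedel (2001), Riedel (2009) and Riedel and Su (2011), who verify running-maximum policies by first-order conditions. Equally close are Boyarchenko (2004) and Ferrari and Salminen (2016), who obtain investment thresholds from the Wiener–Hopf factorization. Our equation for $\bar\nu$ is of the same type as the boundary equation of Ferrari and Salminen. Our contribution is to apply these ideas to the agent's welfare and cost, so that one computation replaces the analysis of the dual problem.

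We know of no other proof of the theorem than the original one. Among later papers, Ha et al. (2026) treat time-dependent floors with power utility and a finite horizon through an obstacle problem. Jeon (2026) applies the integral of stopping values to a different model.

Section 2 describes the model, and Section 3 the dual problem and weak duality. Section 4 analyzes the barrier policy and computes $J$. Section 5 states the duality theorem, Section 6 gives an example and some implications, and Section 7 concludes. The proofs are collected in the Appendix.

## 2 Model

Let $B$ be a standard Brownian motion with augmented filtration $(\mathcal F_t)$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Preference:** Fix $\beta>0$. For a measurable process $f$ we write
$$\langle f_t\rangle:=\mathbb E\int_0^\infty e^{-\beta t}f_t\,dt,$$
and we call $f$ *integrable* if $\langle|f_t|\rangle<\infty$. A consumption plan $c\ge0$ has utility $U(c)=\langle u(c_t)\rangle$. The *welfare constraint* is
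$$\mathbb E_t\int_t^\infty e^{-\beta(s-t)}u(c_s)\,ds\ \ge\ P\quad\text{a.s., for every }t\ge0.\tag{1}$$

**Financial Market:** A bond pays interest at the rate $r>0$, and a stock follows $dS_t/S_t=\mu\,dt+\sigma\,dB_t$ with constants $\mu>r$ and $\sigma\ne0$. Put $\theta=(\mu-r)/\sigma$.

**The Budget Constraint and Admissible Strategies:** With a constant wage $\epsilon>0$ and an amount $\pi_t$ in the stock, wealth obeys
$$dX_t=[rX_t+(\mu-r)\pi_t-c_t+\epsilon]\,dt+\sigma\pi_t\,dB_t,\qquad X_0=x>-\epsilon/r.\tag{2}$$
The set $\mathcal A(x)$ consists of the progressively measurable pairs $(c,\pi)$, with $c\ge0$, that satisfy (1) and, almost surely for each $t$, both $\int_0^t(c_s+\pi_s^2)\,ds<\infty$ and $X_t>-\epsilon/r$.

**Utility Functions:** The following three assumptions are in force throughout.

**Assumption 1.** *On $(0,\infty)$, the function $u$ is real valued, $C^1$, strictly increasing and strictly concave, and $u'(\infty)=0$. We set $u(0)=u(0+)$, which may be $-\infty$.*

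Let $I$ be the inverse of $u'$ on $(0,u'(0+))$, and let $I=0$ on $[u'(0+),\infty)$. Let $n_1>n_2$ be the roots of
$$q(n)=\tfrac{\theta^2}{2}n^2+\big(\beta-r-\tfrac{\theta^2}{2}\big)n-\beta .$$
From $q(0)=-\beta$ and $q(1)=-r$ we get $n_2<0$, $n_1>1$ and
$$-n_1n_2=2\beta/\theta^2,\qquad (n_1-1)(1-n_2)=2r/\theta^2.\tag{3}$$

**Assumption 2.** *$\int_0^y\xi^{-n_2}I(\xi)\,d\xi<\infty$ for all $y>0$.*

**Assumption 3.** *$u(0)<\beta P<u(\infty)$.*

The functions $I$ and $u\circ I$ are finite, continuous and nonincreasing on $(0,\infty)$, and strictly decreasing near $0$. For $\xi>0$, the point $I(\xi)$ is the only maximizer of $u(c)-\xi c$ over $c\ge0$. Hence the conjugate function satisfies
$$\tilde u(\xi):=\sup_{c\ge0}\{u(c)-\xi c\}=u(I(\xi))-\xi I(\xi),\qquad \tilde u'=-I,\qquad u(1)-\xi\le\tilde u(\xi)\le u(I(\xi)).\tag{4}$$

**Problem 1 (Primal Problem).** *Find $V(x)=\sup_{(c,\pi)\in\mathcal A(x)}U(c)$ and a pair that attains it.*

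We proceed in three steps.

1. We prove weak duality and determine when it is an equality.
2. We compute the welfare and the cost of a barrier policy, and observe that it gives equality.
3. We match its cost to the initial wealth and read off the portfolio.

## 3 A Dual Optimization Problem

Let $\mathcal H_t=e^{-(r+\theta^2/2)t-\theta B_t}$ and $L_t=e^{\beta t}\mathcal H_t$, so that $\langle L_t\rangle=1/r$. By the product rule, (2) is equivalent to
$$N_t:=\mathcal H_t\Big(X_t+\frac\epsilon r\Big)+\int_0^t\mathcal H_sc_s\,ds=x+\frac\epsilon r+\int_0^t\mathcal H_s\Big[\sigma\pi_s-\theta\Big(X_s+\frac\epsilon r\Big)\Big]dB_s.\tag{5}$$
For an admissible pair, $N$ is a nonnegative local martingale and hence a supermartingale. The cost of $c$ therefore satisfies
$$C(c):=\langle L_tc_t\rangle\le x+\epsilon/r.\tag{6}$$

We factor $L_t=M_tR_t$, where
$$M_t=\max_{s\le t}L_s\ge1,\qquad R_t=L_t/M_t\le1 .$$
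Let $T$ be an exponential time with rate $\beta$, independent of $B$, and write $M=M_T$ and $R=R_T$. Whenever either side is defined,
$$\langle\phi(M_t,R_t)\rangle=\beta^{-1}\,\mathbb E\,\phi(M,R).\tag{7}$$
The next lemma is the classical Wiener–Hopf factorization for Brownian motion with drift (see Kyprianou (2014, Chapter 6)). We include its short proof.

**Lemma 1.** *The variables $M$ and $R$ are independent. Their laws are given by $\mathbb P(M\ge m)=m^{-n_1}$ for $m\ge1$ and $\mathbb P(R\le m)=m^{-n_2}$ for $0<m\le1$. In particular, $\mathbb E M^p<\infty$ for $p<n_1$, and $\mathbb EM=n_1/(n_1-1)$.*

*Proof.* See Appendix A. □

The utility function will enter our computations through two functions of $a>0$:
$$g(a)=\mathbb E\,u(I(aR)),\qquad h(a)=\mathbb E[R\,I(aR)].$$

**Lemma 2.** *For every $a>0$, the variables $RI(aR)$, $u(I(aR))$ and $\tilde u(aMR)$ are integrable, and*
$$g(a)=\tilde u(a)+(1-1/n_2)\,a\,h(a).\tag{8}$$
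*The functions $g$ and $h$ are $C^1$ and strictly decreasing. Moreover $h>0$, $h(0+)=\infty$, $g(0+)=u(\infty)$ and $g(\infty)=u(0)$.*

*Proof.* See Appendix B. □

We now recall the dual problem of Jeon and Kwak. For $y>0$ and $z\ge0$, let $\Pi_y(z)$ be the set of adapted, nondecreasing, right-continuous processes $Z$ with $Z_{0-}=z$ such that
$$\mathbb E\int_{[0,\infty)}e^{-\beta t}dZ_t<\infty,\qquad\Big\langle\int_z^{Z_t}\Big|u\Big(I\Big(\frac{yL_t}{1+\zeta}\Big)\Big)\Big|\,d\zeta\Big\rangle<\infty.\tag{9}$$
By Tonelli's theorem, the first expectation equals $\beta\langle Z_t-z\rangle$.

**Problem 2 (Dual Problem).** *Find $\mathfrak J(y,z)=\inf_{Z\in\Pi_y(z)}\Phi(y,Z)$, where*
$$\Phi(y,Z)=\Big\langle(1+Z_t)\,\tilde u\Big(\frac{yL_t}{1+Z_t}\Big)+\epsilon yL_t\Big\rangle-P\,\mathbb E\int_{[0,\infty)}e^{-\beta t}dZ_t .$$
*The dual value function is $J(y)=\mathfrak J(y,0)$.*

The process inside the angle brackets is integrable. Indeed, by (4) the derivative of $\zeta\mapsto(1+\zeta)\tilde u(yL_t/(1+\zeta))$ is $u(I(yL_t/(1+\zeta)))$. Lemma 2 controls the value at $\zeta=z$, and (9) controls the increment from $z$ to $Z_t$.

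If $C(c)<\infty$, the bound $u(c_t)\le\tilde u(L_t)+L_tc_t$ and Lemma 2 show that $u(c)^+$ is integrable, so (1) is meaningful. Let $\mathcal C$ be the set of progressively measurable plans $c\ge0$ that have finite cost and satisfy (1). For $c\in\mathcal C$, the process $u(c)$ is integrable because $U(c)\ge P$.

**Proposition 1 (Weak Duality).** *For $y>0$, $Z\in\Pi_y(0)$ and $c\in\mathcal C$,*
$$U(c)-y\big(C(c)-\epsilon/r\big)\le\Phi(y,Z).\tag{10}$$
*Let $\tau_\zeta=\inf\{t\ge0:Z_t\ge\zeta\}$. Then (10) is an equality if and only if both of the following hold:*

*(i) $c_t=I\big(yL_t/(1+Z_t)\big)$, $dt\otimes\mathbb P$-a.e.;*

*(ii) $\mathbb E\int_{\tau_\zeta}^\infty e^{-\beta t}(u(c_t)-\beta P)\,dt=0$ for a.e. $\zeta>0$.*

*Proof.* See Appendix C. □

## 4 Solution Analysis

By Lemma 2 and Assumption 3, exactly one $\bar\nu>0$ satisfies
$$g(\bar\nu)=\beta P,\qquad\text{that is,}\qquad\int_0^{\bar\nu}\xi^{-n_2-1}\big(u(I(\xi))-\beta P\big)\,d\xi=0.\tag{11}$$
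The second form is the equation by which Jeon and Kwak define their free boundary. For $y>0$, define the barrier policy
$$1+Z^y_t=1\vee\frac{yM_t}{\bar\nu},\qquad\Upsilon^y_t=\frac{yL_t}{1+Z^y_t}=(yM_t\wedge\bar\nu)\,R_t,\qquad c^y_t=I(\Upsilon^y_t),\tag{12}$$
with $Z^y_{0-}=0$.

Since $(y\wedge\bar\nu)R_t\le\Upsilon^y_t\le\bar\nu$, Lemmas 1 and 2 show that $u(c^y)$ and $Lc^y$ are integrable. Applying (7) and conditioning on $M$, we obtain the welfare and the cost of the policy:
$$w(y):=U(c^y)=\frac1\beta\,\mathbb E\big[g(yM\wedge\bar\nu)\big],\qquad K(y):=C(c^y)=\frac1\beta\,\mathbb E\big[M\,h(yM\wedge\bar\nu)\big].\tag{13}$$
Because $g$ is decreasing and $M\ge1$, (11) gives the key fact:
$$w\ge P\ \text{ on }(0,\infty),\qquad w=P\ \text{ on }[\bar\nu,\infty).\tag{14}$$
The strong Markov property carries (13), and with it (14), to all stopping times.

**Proposition 2.** *Let $y>0$.*

*(a) For every stopping time $\tau$, on $\{\tau<\infty\}$,*
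$$\mathbb E_\tau\int_\tau^\infty e^{-\beta(s-\tau)}u(c^y_s)\,ds=w(\Upsilon^y_\tau),\qquad\mathbb E_\tau\int_\tau^\infty\mathcal H_sc^y_s\,ds=\mathcal H_\tau K(\Upsilon^y_\tau).$$

*(b) We have $c^y\in\mathcal C$ and $Z^y\in\Pi_y(0)$, and this pair gives equality in (10).*

*Proof.* See Appendix D. □

Define the minimum wealth level
$$\bar x=\frac{\beta P-\tilde u(\bar\nu)}{r\bar\nu}-\frac\epsilon r.\tag{15}$$

**Lemma 3.** *The function $K$ is $C^1$ on $(0,\infty)$, its restriction to $(0,\bar\nu]$ is $C^2$, and*
$$yK'(y)=(n_1-1)K(y)-\frac{n_1}\beta\,h(y\wedge\bar\nu).\tag{16}$$
*On $[\bar\nu,\infty)$ it equals the positive constant $\bar x+\epsilon/r$. It is a strictly decreasing bijection from $(0,\bar\nu]$ onto $[\bar x+\epsilon/r,\infty)$.*

*Proof.* See Appendix E. □

To write $J$ explicitly, let $\Gamma_\phi(y)=\beta^{-1}\mathbb E\,\phi(yMR)$. By Lemma 1, the product $MR$ has density
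$$\xi\mapsto-n_1n_2\,\xi^{-n_2-1}\int_{1\vee\xi}^\infty m^{n_2-n_1-1}dm .$$
With (3) this gives, whenever $\phi(yMR)$ is integrable,
$$\Gamma_\phi(y)=\frac{2}{\theta^2(n_1-n_2)}\Big[y^{n_2}\int_0^y\xi^{-n_2-1}\phi(\xi)\,d\xi+y^{n_1}\int_y^\infty\xi^{-n_1-1}\phi(\xi)\,d\xi\Big].\tag{17}$$

**Theorem 1.** *Under Assumptions 1–3, the following hold.*

*(a) For each $y>0$, the process $Z^y$ attains $J(y)$. The function $J$ is convex and $C^2$, with*
$$J'=\epsilon/r-K,\qquad J(y)-yJ'(y)=w(y).$$

*(b) The dual value function is*
$$J(y)=\begin{cases}D_1y^{n_1}+\Gamma_{\tilde u}(y)+\dfrac\epsilon r\,y,&0<y<\bar\nu,\\[4pt] P-\bar x\,y,&y\ge\bar\nu,\end{cases}$$
*where*
$$D_1=\frac{2}{\theta^2(n_1-1)(n_1-n_2)}\int_{\bar\nu}^\infty\xi^{-n_1-1}\big(u(I(\xi))-\beta P\big)\,d\xi .$$

*(c) For all $y>0$ and $z\ge0$, we have $\mathfrak J(y,z)=(1+z)\,J\big(y/(1+z)\big)$.*

*Proof.* See Appendix F. □

Parts (b) and (c) together are Theorem 1 of Jeon and Kwak (2022). The duality theorem needs only part (a).

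## 5 Duality Theorem and Optimal Strategies

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $x\ge\bar x$.*

*(a) The values of Problems 1 and 2 are related by*
$$V(x)=\inf_{y>0}\,[J(y)+yx].$$
*Exactly one minimizer $y^*$ lies in $(0,\bar\nu]$, and it satisfies $x=-J'(y^*)$.*

*(b) Let $Z^*=Z^{y^*}$ and $\Upsilon^*_t=y^*L_t/(1+Z^*_t)$. The pair*
$$c^*_t=I(\Upsilon^*_t),\qquad\pi^*_t=\frac\theta\sigma\,\Upsilon^*_t\,J''(\Upsilon^*_t)$$
*belongs to $\mathcal A(x)$ and is optimal. Every optimal pair agrees with it $dt\otimes\mathbb P$-a.e.*

*(c) The corresponding wealth is $X^*_t=-J'(\Upsilon^*_t)$, and $X^*_t\ge\bar x$ for all $t\ge0$.*

*Proof.* See Appendix G. □

**Remark 1.** This is Theorem 2 of Jeon and Kwak (2022), whose process $\mathcal Y^y$ is our $yL$. Their formula (52) labels the number (15) as $-J(\bar\nu)$, a misprint for $-J'(\bar\nu)$.

**Remark 2.** The range $x\ge\bar x$ cannot be enlarged. For any $(c,\pi)\in\mathcal A(x)$, (6) and (10) give $P\le U(c)\le J(\bar\nu)+\bar\nu x=P+\bar\nu(x-\bar x)$. Thus $\mathcal A(x)$ is empty when $x<\bar x$.

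Substituting (16) into Theorem 2 gives a compact form of the portfolio.

**Corollary 1.** *In the setting of Theorem 2,*
$$\pi^*_t=\frac\theta\sigma\Big[\frac{n_1}\beta\,h(\Upsilon^*_t)-(n_1-1)\Big(X^*_t+\frac\epsilon r\Big)\Big].$$
*When $\Upsilon^*_t=\bar\nu$, we have $X^*_t=\bar x$, and $\pi^*_t=0$ because $K'(\bar\nu)=0$.*

## 6 Examples and Implications

**HARA utility.** Let $u(c)=(c+b)^{1-\gamma}/(1-\gamma)$ with $b\ge0$ and $0<\gamma\ne1$, and let $P$ satisfy Assumption 3. Assumption 2 amounts to $1-1/\gamma>n_2$. Under this condition, put $\kappa=\mathbb ER^{1-1/\gamma}=-n_2/(1-n_2-1/\gamma)$. Reading $b^{-\gamma}=\infty$ when $b=0$, we find from Lemma 1 that
$$g(a)=\begin{cases}\dfrac{\kappa\,a^{1-1/\gamma}}{1-\gamma},&a\le b^{-\gamma},\\[6pt] u(0)\big[1+(\kappa-1)(ab^\gamma)^{n_2}\big],&a\ge b^{-\gamma}.\end{cases}$$
Solving $g(\bar\nu)=\beta P$ on the two branches gives the boundaries (61) and (66) of Jeon and Kwak (2022). For $b>0$, consumption at the minimum wealth level is positive exactly when $\beta P>\kappa u(0)$.

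**Dependence on the welfare level.** Their comparative statics also follow from (13). Raise $P$ within the range of Assumption 3. Then $\bar\nu$ falls by (11), so $K$ rises strictly at every point, and hence $\bar x$ rises.

Now fix a wealth $x$ that is feasible for both welfare levels. Since $K$ is nonincreasing in $y$, the solution $y^*$ of $K(y^*)=x+\epsilon/r$ rises. Consumption $I(y^*)$ at this wealth therefore falls weakly. The stock holding falls strictly by Corollary 1, because $h$ is strictly decreasing and $\theta/\sigma>0$.

## 7 Concluding Remarks

Under Assumptions 1–3, both theorems of Jeon and Kwak follow from weak duality and the two formulas in (13). The welfare formula gives feasibility and complementary slackness. The cost formula gives the multiplier, the minimum wealth and the portfolio. The smooth-pasting condition $J''(\bar\nu)=0$ is a consequence of the argument and is never imposed. The proof uses the infinite horizon, the constant coefficients and the constant welfare level, and we make no claim beyond that setting.

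## Appendix

### A Proof of Lemma 1

Let $\rho_m=\inf\{t\ge0:L_t=m\}$. Take $n=n_1$ if $m>1$ and $n=n_2$ if $0<m<1$. Since $q(n)=0$, the process $e^{-\beta t}L_t^n$ is a martingale, and up to time $\rho_m$ it is bounded by $e^{-\beta t}m^n$. Optional sampling gives
$$\mathbb P(\rho_m<T)=\mathbb E\,e^{-\beta\rho_m}=m^{-n}.$$
This determines the laws of $M$ and of $\min_{s\le T}L_s$. By time reversal of Brownian increments, $R_t=\min_{s\le t}L_t/L_{t-s}$ has the law of $\min_{s\le t}L_s$ for each $t$. The law of $R$ follows.

Let $m>1$. The event $\{M\ge m\}$ equals $\{\rho_m<T\}$ almost surely. On this event, $R$ is obtained from $(L_{\rho_m+\cdot}/m,\ T-\rho_m)$ by the same formula as from $(L,T)$. By the strong Markov property and the lack of memory of $T$, the conditional law of the former pair given this event is the law of $(L,T)$. Thus $R$ is independent of every event $\{M\ge m\}$, and hence of $M$. □

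### B Proof of Lemma 2

By Lemma 1,
$$h(a)=-n_2\,a^{n_2-1}\int_0^a\xi^{-n_2}I(\xi)\,d\xi .$$
So $h$ is positive, finite by Assumption 2, and $C^1$. The nonnegative variable $\tilde u(aR)-\tilde u(a)=\int_{aR}^aI(\xi)\,d\xi$ has expectation
$$\int_0^a(\xi/a)^{-n_2}I(\xi)\,d\xi=-a\,h(a)/n_2 .$$
Since $u(I(aR))=\tilde u(aR)+aRI(aR)$, this variable is integrable and (8) holds. In particular $g$ is $C^1$. The bounds $u(1)-aM\le\tilde u(aMR)\le\tilde u(aR)$ show that $\tilde u(aMR)$ is integrable.

The functions $I$ and $u\circ I$ are nonincreasing, and strictly decreasing near $0$, while $R$ has a positive density on $(0,1)$. Hence $h$ and $g$ are strictly decreasing. The limits follow by monotone convergence from $I(0+)=\infty$ and $I(\infty)=0$. □

### C Proof of Proposition 1

Put $f_t=e^{-\beta t}(u(c_t)-\beta P)$. Constraint (1) says that the uniformly integrable martingale $\mathbb E_t\int_0^\infty f_s\,ds$ dominates $\int_0^tf_s\,ds$. For a right-continuous version, this holds for all $t\in[0,\infty]$ simultaneously. Optional sampling then yields
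$$\mathbb E\int_\tau^\infty f_t\,dt\ge0\quad\text{for every stopping time }\tau.\tag{18}$$

With $\xi_t=yL_t/(1+Z_t)$, define
$$F_t=(1+Z_t)\big[\tilde u(\xi_t)-u(c_t)+\xi_tc_t\big]\ge0,\qquad G_t=Z_t\big(u(c_t)-\beta P\big).$$
Their sum
$$F_t+G_t=(1+Z_t)\tilde u(\xi_t)-\beta PZ_t-u(c_t)+yL_tc_t$$
is integrable, and $\langle F_t+G_t\rangle$ is the right side of (10) minus the left side.

Since $F\ge0$, the positive part of $G$ is integrable, which suffices for the Fubini–Tonelli theorem. Writing $Z_t=\int_0^\infty\mathbf 1_{\{\tau_\zeta\le t\}}\,d\zeta$ and using (18), we get
$$\langle G_t\rangle=\int_0^\infty\Big(\mathbb E\int_{\tau_\zeta}^\infty f_t\,dt\Big)d\zeta\ \ge0.$$
Hence $G$ and $F$ are both integrable, and the gap in (10) is the sum of the nonnegative numbers $\langle F_t\rangle$ and $\langle G_t\rangle$. The first vanishes exactly when (i) holds, and the second exactly when (ii) holds. □

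### D Proof of Proposition 2

We drop the superscript $y$.

**(a)** On $\{\tau<\infty\}$, the process $\hat L_s=L_{\tau+s}/L_\tau$ is a copy of $L$ independent of $\mathcal F_\tau$. Let $\hat M$ be its running maximum. From $M_{\tau+s}=M_\tau\vee L_\tau\hat M_s$ we obtain
$$1+Z_{\tau+s}=(1+Z_\tau)\Big(1\vee\frac{\Upsilon_\tau\hat M_s}{\bar\nu}\Big),\qquad\Upsilon_{\tau+s}=\frac{\Upsilon_\tau\hat L_s}{1\vee(\Upsilon_\tau\hat M_s/\bar\nu)}.$$
So after $\tau$ the policy is (12) with $(y,L)$ replaced by $(\Upsilon_\tau,\hat L)$. Both identities now follow from the definitions of $w$ and $K$.

**(b)** Part (a) and (14) give (1), and the cost $K(y)$ is finite. Hence $c\in\mathcal C$.

Next we check (9). The first condition holds because $Z_t\le yM_t/\bar\nu$ and $\mathbb EM<\infty$. For the second, suppose $Z_t>0$ and $0\le\zeta\le Z_t$. Then $\xi=yL_t/(1+\zeta)$ is at least $\bar\nu R_t$, so (4) gives $u(1)-\xi\le u(I(\xi))\le u(I(\bar\nu R_t))$. Consequently
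$$\int_0^{Z_t}\Big|u\Big(I\Big(\frac{yL_t}{1+\zeta}\Big)\Big)\Big|\,d\zeta\le\frac{yM_t}{\bar\nu}\Big(|u(1)|+|u(I(\bar\nu R_t))|\Big)+yM_t\log\Big(1+\frac{yM_t}{\bar\nu}\Big).$$
The first term on the right is integrable by (7), independence and Lemma 2. The second is integrable because $\mathbb EM^p<\infty$ for some $p>1$. Thus $Z\in\Pi_y(0)$.

Condition (i) of Proposition 1 holds by construction. For $\zeta>0$, the time $\tau_\zeta$ is the first time at which $yL\ge(1+\zeta)\bar\nu$. When it is finite, we have $R_{\tau_\zeta}=1$ and $yM_{\tau_\zeta}>\bar\nu$, so $\Upsilon_{\tau_\zeta}=\bar\nu$. By (a) and (14), the expectation in (ii) equals $(w(\bar\nu)-P)\,\mathbb E\,e^{-\beta\tau_\zeta}=0$. □

### E Proof of Lemma 3

Inserting the density of $M$ into (13) gives
$$K(y)=\frac{n_1}\beta\,y^{n_1-1}\int_y^\infty a^{-n_1}h(a\wedge\bar\nu)\,da .$$
So $K$ is $C^1$ and satisfies (16). Since $h$ is $C^1$, (16) shows that the restriction of $K$ to $(0,\bar\nu]$ is $C^2$, endpoint included.

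For $y\ge\bar\nu$ we have $K(y)=\beta^{-1}h(\bar\nu)\,\mathbb EM>0$. By (8), (11) and (3), this constant is
$$\frac{n_1}{\beta(n_1-1)}\cdot\frac{-n_2}{1-n_2}\cdot\frac{\beta P-\tilde u(\bar\nu)}{\bar\nu}=\frac{\beta P-\tilde u(\bar\nu)}{r\bar\nu}=\bar x+\frac\epsilon r .$$
The function $h$ is strictly decreasing, and $\mathbb P(yM<\bar\nu)>0$ for $y<\bar\nu$. Hence (13) shows that $K$ is strictly decreasing on $(0,\bar\nu]$. Finally, $K(0+)=\infty$ by monotone convergence. □

### F Proof of Theorem 1

**(a)** By Propositions 1 and 2(b), the process $Z^y$ minimizes $\Phi(y,\cdot)$ over $\Pi_y(0)$, and
$$J(y)=w(y)+y\big(\epsilon/r-K(y)\big).\tag{19}$$
Applying Proposition 1 to the plan $c^y$ at another point $y_1>0$ gives
$$J(y_1)\ge J(y)+(y_1-y)\big(\epsilon/r-K(y)\big).$$
Exchanging $y$ and $y_1$, we see that the difference quotient of $J$ lies between $\epsilon/r-K(y)$ and $\epsilon/r-K(y_1)$. Since $K$ is continuous, $J'=\epsilon/r-K$. The remaining claims follow from Lemma 3 and (19).

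**(b)** For $y\ge\bar\nu$, combine (19), (14) and Lemma 3.

Let $y\le\bar\nu$. Conditioning on $M$ gives $\Gamma_{\tilde u}(y)=\beta^{-1}\mathbb E[g(yM)-yMh(yM)]$. By (13) and (19),
$$J(y)-\frac\epsilon ry-\Gamma_{\tilde u}(y)=\frac1\beta\,\mathbb E\,\psi(yM),\qquad\psi(a)=g(a\wedge\bar\nu)-g(a)-a\big[h(a\wedge\bar\nu)-h(a)\big].$$
The function $\psi$ vanishes on $(0,\bar\nu]$, and on $(\bar\nu,\infty)$ the density of $yM$ is $n_1y^{n_1}a^{-n_1-1}$. So the difference above equals $D_1y^{n_1}$ for some constant $D_1$.

It remains to identify $D_1$. For $y\ge y_0>0$, the $y$-derivative of $\tilde u(yMR)$ is dominated by the integrable variable $MRI(y_0R)$. We may therefore differentiate under the expectation, and (4) gives $\Gamma_{\tilde u}-y\Gamma_{\tilde u}'=\Gamma_{u\circ I}$. Evaluating $J-yJ'=w$ at $\bar\nu$ now yields
$$(n_1-1)D_1\bar\nu^{n_1}=\Gamma_{u\circ I}(\bar\nu)-P=\Gamma_{u\circ I-\beta P}(\bar\nu).$$
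Expand the last term by (17). Its first integral vanishes by (11), and the second gives the stated value of $D_1$.

**(c)** Put $\hat y=y/(1+z)$ and $1+\hat Z=(1+Z)/(1+z)$. This substitution divides both quantities in (9) by $1+z$, so it is a bijection from $\Pi_y(z)$ onto $\Pi_{\hat y}(0)$. It also gives $\Phi(y,Z)=(1+z)\Phi(\hat y,\hat Z)$. Taking infima proves the claim. □

### G Proof of Theorem 2

By Theorem 1(a), the minimizers of the convex function $J(y)+yx$ are the solutions of $K(y)=x+\epsilon/r$. By Lemma 3, exactly one of them, $y^*$, lies in $(0,\bar\nu]$. Define
$$X^*_t=K(\Upsilon^*_t)-\epsilon/r=-J'(\Upsilon^*_t).$$
Since $\Upsilon^*_0=y^*$, we have $X^*_0=x$. Lemma 3 also gives $X^*_t\ge\bar x>-\epsilon/r$.

**Step 1: Admissibility.** By Proposition 2(a),
$$N^*_t:=\mathcal H_tK(\Upsilon^*_t)+\int_0^t\mathcal H_sc^*_s\,ds=\mathbb E_t\int_0^\infty\mathcal H_sc^*_s\,ds$$
is a continuous martingale. The process $Z^*$ is continuous and nondecreasing, so $\Upsilon^*$ is a continuous semimartingale with local martingale part $-\theta\int\Upsilon^*dB$. It takes values in $(0,\bar\nu]$, where $K$ is $C^2$. Itô's formula gives
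$$N^*_t=x+\frac\epsilon r-\theta\int_0^t\mathcal H_s\big[\Upsilon^*_sK'(\Upsilon^*_s)+K(\Upsilon^*_s)\big]dB_s+A_t,$$
where $A$ is continuous, has finite variation and starts at $0$. As a difference of local martingales, $A$ is itself a local martingale, and so $A=0$.

Since $\sigma\pi^*=-\theta\Upsilon^*K'(\Upsilon^*)$, the last display is (5) for $(X^*,c^*,\pi^*)$. Hence $X^*$ is the wealth process of $(c^*,\pi^*)$, which proves (c). Both controls have continuous paths, and $c^*$ satisfies (1) by Proposition 2(b). Therefore $(c^*,\pi^*)\in\mathcal A(x)$.

**Step 2: Optimality.** For every $(c,\pi)\in\mathcal A(x)$ and $y>0$, Proposition 1 and (6) give
$$U(c)\le J(y)+y\big(C(c)-\epsilon/r\big)\le J(y)+yx.\tag{20}$$
By (19), both inequalities are equalities for $c=c^*$ and $y=y^*$. This proves (a) and the optimality of $(c^*,\pi^*)$.

**Step 3: Uniqueness.** An optimal pair $(c,\pi)$ gives equality in (20) at $y^*$. Since $J(y^*)=\Phi(y^*,Z^*)$, Proposition 1(i) shows that $c=c^*$ a.e. The supermartingale $N$ of this pair, defined in (5), satisfies $N_t\ge\mathbb E_t\int_0^{t_1}\mathcal H_sc^*_s\,ds$ for all $t_1\ge t$. Hence $N_t\ge N^*_t$. On the other hand, $\mathbb EN_t\le x+\epsilon/r=\mathbb EN^*_t$. Thus $N=N^*$, and so $X=X^*$. Comparing the stochastic integrals in (5) gives $\pi=\pi^*$ a.e. □
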